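# Decomposable Submodular Sparsification in Federated Setting: The Optimal Trade-off Between Rounds and Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of monotone submodular functions on $n$ elements can be approximated by a reweighted sum of a few of its terms. In the federated setting, this lets a small cohort stand in for the whole population, provided that each client can learn its own importance. The known one-round rules need quadratically many clients, and the known near-linear constructions are centralized.

We determine the trade-off for every number of rounds, up to logarithmic factors. To preserve all sets of size at most $r$ within $1\pm\varepsilon$ after $R$ rounds of parallel value queries, $\tilde\Theta(nr^{1/R}/\varepsilon^2)$ clients are necessary and sufficient. If clients may also take polynomially many adaptive local steps between rounds, the answer is $\tilde\Theta(n\min\{r^{1/R},n^{1/(R+1)}\}/\varepsilon^2)$. Thus local steps are worth at most one round. Our protocols reveal only sums to the server, while our lower bounds allow arbitrary messages. Finally, we approximate the lexicographically optimal base of any polymatroid in polylogarithmically many rounds.

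## 1 Introduction

Write $f(e\mid S)=f(S\cup\{e\})-f(S)$. A function $f:2^E\to\mathbb R$ is *submodular* if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. Coverage, facility location and the welfare of a public project are all *decomposable*: they have the form $F=\sum_{i=1}^N f_i$, with one monotone submodular term per person. The population size $N$ can be far larger than $n=|E|$.

**Example 1.1 (A standing panel).** A service repeatedly selects at most $r$ items under changing constraints. It would like to recruit one small weighted panel that values every such selection almost as the population does.

**Example 1.2 (A hidden minority).** Half of the items are blockbusters, any one of which satisfies everybody. On the remaining items, most users are sated quickly, while a few keep gaining value. These few are decisive for selections without blockbusters. Neither singletons nor random sets identify them until the blockbusters are known.

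**Importance factors in the federated setting.** Rafiey (2024) proposed that each client compute an *importance factor* from securely aggregated singleton values and participate with a proportional probability. For a matroid of rank $r$, this leaves $\tilde O(rn^2/\varepsilon^2)$ participants per optimization round. A centralized algorithm can find a panel of size $\tilde O(n/\varepsilon^2)$. We ask how much interaction it takes to close this gap.

**Problem definition and setting.** Client $i$ has a value oracle for a monotone submodular $f_i$ with $f_i(\emptyset)=0$. A vector $\omega\in\mathbb R_{\ge0}^N$ is an *$(r,\varepsilon)$-sparsifier* if
$$\Big|\sum_i\omega_if_i(S)-F(S)\Big|\le\varepsilon F(S)\qquad\text{for all }|S|\le r.$$
The clients with $\omega_i>0$ are its *participants*.

In each of $R$ rounds, every client queries its oracle and sends a message, and the server broadcasts a reply. After the last reply, each client may query further and then chooses its own weight. Shared randomness is allowed. We distinguish two models:

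- In a *batch* protocol, a client fixes its queries for a round before seeing their answers.
- In a protocol with *local steps*, it may query adaptively.

On every input, a protocol must produce a sparsifier with probability at least $2/3$. Its *cost* is the worst-case expected number of participants.

**Constraints.**

1. *Privacy.* In our protocols the server receives only sums of client vectors, so secure aggregation (SecAgg) applies. We do not claim differential privacy.
2. *Communication.* We count rounds, and we measure messages in real numbers. All clients take part in these setup rounds, as they do in Rafiey's computation of importance factors.
3. *Utility.* The guarantee is purely multiplicative. We assume nothing about heterogeneity or the range of the values.

**Our contributions.** Throughout, $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

**Theorem 1.3.** *Let $\log^2n\le r\le n$, $1/n\le\varepsilon\le1/40$ and $1\le R\le\log_2 n$. Allow each client $n^c$ queries, for any sufficiently large constant $c$. The optimal cost of an $R$-round protocol is*
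$$\tilde\Theta\Big(\frac{n\,r^{1/R}}{\varepsilon^2}\Big)\ \text{ for batch protocols},\qquad \tilde\Theta\Big(\frac{n\min\{r^{1/R},\,n^{1/(R+1)}\}}{\varepsilon^2}\Big)\ \text{ with local steps}.$$

- For $r=n^{\Omega(1)}$, cost $\tilde O(n/\varepsilon^2)$ takes $\Theta(\log n/\log\log n)$ rounds in both models.
- Local steps gain only logarithmic factors when $r\le n^{R/(R+1)}$. When $r=n$, they are worth exactly one round.
- The batch bound is also the optimal size for centralized algorithms with $R$ adaptive rounds of value queries. It is attained with $\tilde O(n)$ queries per function.
- With $O(\log n\log\log n)$ rounds, the cost falls to $O(n\log n/\varepsilon^2)$. The same method approximates every coordinate of the lexicographically optimal base in polylogarithmically many rounds.

Sections 3–5 give the algorithms and Section 6 gives the lower bounds. All proofs are in the appendices.

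### 1.1 Related Work

**Sparsification.** Rafiey and Yoshida (2022) studied sparsifiers of decomposable functions. For monotone terms, Kenneth and Krauthgamer (2024) obtained size $O(n^2/\varepsilon^2)$ from singleton values. Our batch upper bound for $R=1$ is essentially theirs, and Theorem 1.3 shows that it is optimal for one batch. Near-linear size follows from Jambulapati et al. (2023) and Khanna et al. (2024). Bao et al. (2026) study nearly optimal sizes with and without cardinality constraints. These works concern centralized constructions, and our contribution is the dependence on rounds. Sampling by a density decomposition goes back to Benczúr and Karger (1996); see also Quanrud (2024).

**Rounds in submodular optimization.** Round lower bounds are known for maximization (Balkanski and Singer, 2018; Li et al., 2020), exact minimization (Chakrabarty et al., 2021) and distributed coverage (Assadi and Khanna, 2018). We know of no earlier trade-off between rounds and sparsifier size for general monotone submodular terms.

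**Techniques.** Our first protocol resembles sample-and-prune (Kumar et al., 2015), except that it retains the elements of *small* marginal value. The second uses exponential sketches (Cohen, 1997) and a square-root approximation in the spirit of Goemans et al. (2009). The third applies a contraction, as for Lewis weights (Cohen and Peng, 2015), to weighted Shapley values (Kalai and Samet, 1987). For coverage functions it resembles proportional allocation (Agrawal et al., 2018).

The lower bounds use hidden low-rank sets (Goemans et al., 2009; Svitkina and Fleischer, 2011) and the matroids of Balcan and Harvey (2018). They also use the idea that a player cannot tell which of its items other players want (Dobzinski et al., 2014).

## 2 Preliminaries

Assume $n\ge3$, $r\ge2$, $\varepsilon\in(0,1)$ and $R\le\log_2n$. Write $f(e)=f(\{e\})$ and $f(T\mid S)=f(S\cup T)-f(S)$. For a vector $b$, write $b(S)=\sum_{e\in S}b_e$. Elements with $F(e)=0$ affect no client, and our algorithms discard them after the first round. A *$p$-sample* of a set keeps each element independently with probability $p$.

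**The lexicographically optimal base.** For a monotone submodular $f$, this is a vector $b^*\ge0$ with
$$b^*(S)\le f(S)\ \text{ for all }S,\qquad b^*(T)=f(T)\ \text{ for every }T=\{e:b^*_e\le\lambda\}.\tag{1}$$
It can be computed with polynomially many adaptive value queries (Fujishige, 1980; Grötschel et al., 1988).

**Concentration.** Let $Z$ be a sum of independent nonnegative variables, each either constant or bounded by $\beta$, and let $\mu=\mathbb EZ$. For $\eta\in(0,1]$ and $s>0$, Bernstein's inequality gives
$$\Pr[|Z-\mu|>\eta\mu+s]\le2\exp(-\eta s/(3\beta)).\tag{2}$$

## 3 Federated Peeling

All our protocols assign levels to the elements and then apply the following lemma.

**Lemma 3.1 (Sampling by levels).** *Let $\ell:E\to\mathbb Z$ and $E_j=\{e:\ell(e)=j\}$. Suppose that*
$$\sum_{e\in S}2^{\ell(e)}\le\Gamma F(S)\ \text{ for all }|S|\le r,\qquad w_i\ge2^{-j}f_i(E_j)\ \text{ for all }i,j.$$
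*Set $\kappa=96\Gamma\ln n/\varepsilon^2$. Let each client join independently with probability $\kappa_i=\min\{1,\kappa w_i\}$, taking weight $1/\kappa_i$. The result is an $(r,\varepsilon)$-sparsifier with probability at least $1-1/(2n)$.*

**Algorithm description.** For each scale $2^j$, the server removes elements that can be credited with value of order $2^j$. An element whose marginal value over a $p$-sample is typically at least $2^j/p$ earns such a credit. The remaining elements have small marginals, so the next sample can be $K$ times denser and still have small value.

> **Algorithm 1: Federated Peeling**
>
> Set $K=r^{1/R}$, $p_t=K^{t-R}$, $J=\lceil\log_2r\rceil$ and $m=\lceil\log_2(2n^2JR)\rceil$.
>
> 1. In round 1, SecAgg computes $F(e)$ for all $e$. For $j\in\mathbb Z$, let $W_j=\{e:2^j\le F(e)<r2^j\}$, $U_{j,1}=W_j$ and $X_{j,0}=\emptyset$. Only nonempty $W_j$ are processed.
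> 2. For $t=1,\dots,R-1$, and for all $j$ in parallel:
>    - The server draws $X_{j,t}$, the union of $m$ independent $p_t$-samples of $U_{j,t}$, and broadcasts both sets.
>    - In round $t+1$, SecAgg computes $F(e\mid X_{j,t})$ for $e\in U_{j,t}$.
>    - The server sets $U_{j,t+1}=\{e\in U_{j,t}:F(e\mid X_{j,t})<2^j/p_t\}$.
> 3. The server broadcasts the sets $U_{j,R}$ and the values $F(e)$. Client $i$ computes
> $$u_{ij}=f_i(X_{j,R-1})+\sum_{e\in U_{j,R}}f_i(e\mid X_{j,R-1}),\qquad w_i=\sum_e\frac{f_i(e)}{F(e)}+\sum_j\frac{u_{ij}}{2^j}.$$
> 4. Clients join as in Lemma 3.1, with $\Gamma=4R(J+1)$.

Step 3 needs no new queries.

**Theorem 3.2.** *Algorithm 1 is an $R$-round batch protocol that succeeds with probability at least $1-1/n$. Its cost is*
$$O\big(R^2\log^2r\,\log^2n\cdot nr^{1/R}/\varepsilon^2\big).$$
*In each round, a client makes $O(n\log r)$ queries and sends $O(n\log r)$ numbers.*

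**Remark 3.3.** Consider any constraint whose feasible sets have size at most $r$. An $\alpha$-approximate maximizer of the sparsifier is an $(\alpha-2\varepsilon)$-approximate maximizer of $F$. So after $\lceil\log r/\log\log n\rceil$ setup rounds, Rafiey's discrete greedy algorithm can run with $\tilde O(n/\varepsilon^2)$ participants in place of $\tilde O(rn^2/\varepsilon^2)$. One cohort serves all such constraints.

## 4 Federated Peeling with Local Steps

With local steps, client $i$ can compute the lexicographically optimal base $a_i$ of its own function. Put $g_i(S)=\max_{e\in S}f_i(e)$, with $g_i(\emptyset)=0$. Both $a_i$ and $g_i$ are lower bounds on $f_i$. Together they also give an upper bound.

**Lemma 4.1.** *If a random set $X\subseteq U$ contains each element with probability at most $q$, then*
$$\mathbb Ef_i(X)\le\sqrt{nq}\,\big(a_i(U)+g_i(U)\big).$$

One aggregation gives the server $\sum_ia_i$ and a sketch of $\sum_ig_i$. The square root then lets peeling start at density $K^2/n$ instead of $K/n$.

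**Theorem 4.2.** *There is an $R$-round SecAgg protocol with local steps that produces an $(n,\varepsilon)$-sparsifier with probability $1-O(1/n)$, at cost $\tilde O(n^{1+1/(R+1)}/\varepsilon^2)$. Each client makes polynomially many queries and sends $\tilde O(n^2)$ numbers.*

## 5 Balanced Importance Factors

A few more rounds remove all but one logarithm. Fix $\delta\in(0,1]$ and let $C=\delta^{-1}\ln(n^3/\delta)$. Given a positive vector $b$, order the elements by independent exponential arrival times with rates $b_e^{-C}$. Define
$$\psi_e(b)=\mathbb E\,F(e\mid\text{elements before }e)+\delta F(e)/n.$$
This is linear in $F$, so one batch round of SecAgg gives an estimate $\tilde\psi(b)$. Starting from $b_e=F(e)$, the server repeats
$$b_e\leftarrow b_e^{C/(C+1)}\,\tilde\psi_e(b)^{1/(C+1)}.\tag{3}$$

**Theorem 5.1.** *Iteration (3) uses $\mathrm{poly}(n/\delta)$ queries and $n$ numbers per client per round. With suitable $\delta$, it achieves each of the following with probability at least $1-1/n$.*

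1. *In $O(\log n\log\log n)$ rounds, it gives an $(n,\varepsilon)$-sparsifier at cost $O(n\log n/\varepsilon^2)$.*
2. *For $\eta\in(0,1]$, in $O(\eta^{-2}\log^2(n/\eta)\log(2\log n/\eta))$ rounds, it gives $b$ with $|\ln(b_e/b_e^*)|\le3\eta$ for all $e$, where $b^*$ is the lexicographically optimal base of $F$.*

Part 2 applies to any single polymatroid. In contrast, computing $b^*$ exactly solves submodular minimization, which needs polynomially many rounds (Chakrabarty et al., 2021).

## 6 Lower Bounds

**Theorem 6.1.** *Let $n$ be large, $\log^2n\le r\le n$ and $1/n\le\varepsilon\le1/40$. Consider $R$-round protocols with arbitrary messages and at most $Q\ge1$ queries per client. Put $\tau=10\lceil20(R+1)\ln(nQ)\rceil$ and*
$$K_*=\begin{cases}(r/\tau)^{1/R}&\text{for batch protocols},\\ \min\{(r/\tau)^{1/R},\,(n/\tau)^{1/(R+1)}\}&\text{with local steps}.\end{cases}$$
*Every such protocol has cost*
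$$\Omega\Big(\frac{nK_*}{R^3\varepsilon^2\log(1/\varepsilon)}\Big).$$
*The bound with local steps holds even if all clients have matroid rank functions.*

Theorems 3.2, 4.2 and 6.1 together prove Theorem 1.3.

In the hard instance, elements are placed secretly on the nodes of a tree of depth $R$, and clients sit at the leaves. A client cannot separate the elements at one of its ancestors from the much rarer elements in the next subtree on its path. Clients can make this separation by comparing their findings, but each round advances only one level. After $R$ rounds, a client can learn whether it values the elements of its own leaf. It cannot learn whether many others do, so it must act as if it were indispensable.

The leaves carry the following gadget.

**Lemma 6.2 (Indispensable clients).** *Let $\varepsilon\le1/40$, and let $v\ge200\ln(1/\varepsilon)$ be a multiple of 10. On any ground set with at least $v$ elements there are matroid rank functions $h_1,\dots,h_M$, where $M=\Theta(v/(\varepsilon^2\log(1/\varepsilon)))$ depends only on $v,\varepsilon$ and $M\le v/\varepsilon^2$, with these properties.*

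1. *Every $h_a$ is at most $v/2$, and $h_a(S)=|S|$ whenever $|S|\le0.4v$.*
2. *If $\omega\in\mathbb R^M$ has $z$ zero entries, there are sets $C^+,C^-$ of size $v/2$ with*
$$\sum_a(\omega_a-1)\big(h_a(C^+)-h_a(C^-)\big)\ge4\varepsilon vz.$$

## 7 Conclusions and Future Work

We determined, up to logarithmic factors, how small a representative cohort can be after any given number of rounds. Aggregated marginal values attain the batch optimum, and local steps save at most one round.

Our lower bounds count oracle queries. It remains open whether clients with unrestricted access to their functions, but polynomial-size messages, can do better. The exact logarithmic factors and the trade-off for non-monotone clients also remain open.

## A Proof of the Sampling Lemma (Lemma 3.1)

A client with $w_i=0$ has $f_i\equiv0$ and can be ignored. For nonempty $T\subseteq E$, let $j$ be the lowest level in $T$, and define
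$$d_i(T)=f_i(T)-f_i(T\setminus E_j).$$
Monotonicity and submodularity give $0\le d_i(T)\le f_i(E_j)\le2^jw_i$. So $\omega_id_i(T)$ is constant if $\kappa_i=1$, and is at most $2^j/\kappa$ otherwise. By (2) with $\eta=\varepsilon/2$,
$$\Big|\sum_i(\omega_i-1)d_i(T)\Big|\le\frac\varepsilon2\sum_id_i(T)+\frac{24\ln n}{\varepsilon\kappa}\,2^j|T|\tag{4}$$
fails with probability at most $2n^{-4|T|}$. The union over all $T$ has probability at most $2\sum_{k\ge1}n^{-3k}\le1/(2n)$.

Assume (4) for all $T$, and fix $|S|\le r$. For $j\in\ell(S)$, let $T_j=\{e\in S:\ell(e)\ge j\}$. Then $\sum_jd_i(T_j)=f_i(S)$ by telescoping, and
$$\sum_j2^j|T_j|\le2\sum_{e\in S}2^{\ell(e)}\le2\Gamma F(S).$$
Summing (4) bounds the error on $S$ by $\big(\varepsilon/2+48\Gamma\ln n/(\varepsilon\kappa)\big)F(S)=\varepsilon F(S)$. ∎

## B Analysis of Federated Peeling (Theorem 3.2)

Each element belongs to at most $J$ of the sets $W_j$. Hence $\sum_j|W_j|\le nJ$, which gives the query and message bounds. When the scale is fixed, we drop the index $j$ and write $\theta=2^j$.

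### B.1 Removed elements carry value

**Lemma B.1.** *With probability at least $1-1/(2n)$, for all $j$ and $t$, every $S\subseteq U_t\setminus U_{t+1}$ satisfies $F(S)\ge\theta|S|/2$.*

*Proof.* Condition on $U_t$, and let $Y$ be a $p_t$-sample of it. Call $e\in U_t$ *good* if $\Pr[F(e\mid Y)\ge\theta/p_t]\ge1/2$.

A removed element has marginal value at least $\theta/p_t$ over each of the $m$ samples that form $X_t$. So an element that is not good is removed with probability at most $2^{-m}$. There are at most $nJR$ tests. Thus, with the stated probability, only good elements are removed.

For a set $S$ of good elements, submodularity gives
$$F(S)\ge\mathbb EF(S\cap Y)\ge\mathbb E\sum_{e\in S\cap Y}F(e\mid Y\setminus\{e\})\ge p_t\sum_{e\in S}\mathbb EF(e\mid Y)\ge\theta|S|/2.\qquad∎$$

### B.2 Remaining elements have little value

**Lemma B.2.** *For each $j$, $\ \mathbb E\sum_iu_{ij}\le RmK\theta|W|$.*

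*Proof.* Every $e\in U_t$ has $F(e\mid X_{t-1})<\theta/p_{t-1}$. For $t=1$ this holds because $p_0=1/r$. Also $\mathbb E|X_t|\le mp_t|W|$. Therefore, for $1\le t<R$,
$$\mathbb EF(X_t)\le\mathbb EF(X_{t-1})+\frac{\theta}{p_{t-1}}\mathbb E|X_t|\le\mathbb EF(X_{t-1})+mK\theta|W|.\tag{5}$$
Since $p_{R-1}=1/K$, we also have
$$\sum_iu_{ij}\le F(X_{R-1})+K\theta|W|.\tag{6}$$
Combine these with $F(X_0)=0$. ∎

### B.3 Putting everything together

Let $Z_j=\{e:F(e)<2^j\}\cup U_{j,R}$ and $\ell(e)=\min\{j:e\in Z_j\}$. The minimum exists because $e\in Z_j$ when $2^j>F(e)$, and $e\notin Z_j$ when $r2^j\le F(e)$. Since $E_j\subseteq Z_j$ and $f_i(U_{j,R})\le u_{ij}$, we have $w_i\ge2^{-j}f_i(E_j)$.

Assume the event of Lemma B.1, and let $|S|\le r$. If $S$ contains an element with $F(e)\ge r2^j$, then $|S|\le F(S)/2^j$. Otherwise every element of $S\setminus Z_j$ was removed from $W_j$ in one of $R-1$ steps. In both cases,
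$$|S\setminus Z_j|\le2R\,F(S)/2^j.\tag{7}$$

Put $A=4RF(S)$. As $E_j$ is disjoint from $Z_{j-1}$, (7) gives $2^j|S\cap E_j|\le A$. So no level with $2^j>A$ meets $S$. At most $J$ levels satisfy $A/r<2^j\le A$, and each contributes at most $A$ to $\sum_{e\in S}2^{\ell(e)}$. All lower levels together contribute at most $A$, since $|S|\le r$.

Lemma 3.1 therefore applies with $\Gamma=4R(J+1)$. By Lemma B.2, the cost is at most
$$\kappa\,\mathbb E\sum_iw_i\le\kappa n(1+RmKJ).\qquad∎$$

## C Analysis with Local Steps

### C.1 Proof of Lemma 4.1

For $\lambda>0$, let $T=\{e:a_{i,e}\le\lambda\}$. By (1), $f_i(T)\le\lambda n$. Also $|U\setminus T|\le a_i(U)/\lambda$. Thus
$$\mathbb Ef_i(X)\le f_i(T)+q\sum_{e\in U\setminus T}f_i(e)\le\lambda n+q\,a_i(U)g_i(U)/\lambda.$$
The infimum over $\lambda$ is $2\sqrt{nq\,a_i(U)g_i(U)}$. The AM–GM inequality finishes the proof. ∎

### C.2 Proof of Theorem 4.2

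Run Algorithm 1 with $r=n$, but with $K=n^{1/(R+1)}$, so that $np_1=K^2$. We change the first round and the choice of $U_1$. Write $a=\sum_ia_i$ and $G=\sum_ig_i$. Both are at most $F$ on every set.

**The first round.** Let $d=\lceil432n\ln n\rceil$. Client $i$ draws independent rate-one exponentials $\xi_{i1},\dots,\xi_{id}$. SecAgg computes the values $F(e)$, the vector $a$, and
$$y_{se}=\sum_i(f_i(e)/\xi_{is})^2\qquad(s\le d,\ e\in E).$$
Fix a scale with $W\ne\emptyset$, and let $\lambda=6\theta|W|$. The server forms the coverage function
$$H(S)=\frac\lambda d\,\big|\{s:y_{se}\ge\lambda^2\text{ for some }e\in S\}\big|.$$
It finds a minimizer $V\subseteq W$ of $H(V)-\theta|V|$ and sets $U_1=\{e\in V:a_e<\theta\}$. If $R=1$, clients use $u_{ij}=f_i(U_1)$.

**Accuracy of the sketch.** Let $\mu(S)=\mathbb EH(S)$. We claim that
$$\lambda\big(1-\exp(-G(S)/\lambda)\big)\le\mu(S)\le2G(S).\tag{8}$$
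The index $s$ is counted whenever $\xi_{is}\le g_i(S)/\lambda$ for some $i$. This gives the lower bound. If $s$ is counted, then $\sum_i\min\{1,(g_i(S)/(\lambda\xi_{is}))^2\}\ge1$. The exponential density is at most one, so $\mathbb E\min\{1,x^2/\xi^2\}\le2x$ for $x\ge0$. Markov's inequality gives the upper bound.

By (2), the inequality
$$|H(S)-\mu(S)|\le\mu(S)/2+\theta|S|/2\tag{9}$$
fails for a nonempty $S$ with probability at most $2n^{-6|S|}$. So it holds for all sets and all scales except with probability $O(n^{-3})$. Assume that it does.

**Removed elements.** For $S\subseteq W\setminus V$, the minimality of $V$ gives $H(S)\ge H(S\mid V)\ge\theta|S|$. By (8) and (9), $\theta|S|\le3\mu(S)\le6F(S)$. For $S\subseteq V\setminus U_1$, we have $\theta|S|\le a(S)\le F(S)$.

Hence (7) holds with $2R+7$ in place of $2R$. The argument of Section B.3 then applies with $\Gamma=(4R+14)(J+1)$, which is the value the protocol uses.

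**Remaining elements.** Since $H(V)\le\theta|V|$, (9) gives $\mu(V)\le3\theta|W|=\lambda/2$. By (8), $G(V)\le\lambda$. Thus $a(U_1)+G(U_1)\le7\theta|W|$.

If $R=1$, Lemma 4.1 with $q=1$ gives $F(U_1)\le7K\theta|W|$. If $R\ge2$, it gives
$$\mathbb EF(X_1)\le7\sqrt{nmp_1}\,\theta|W|\le7mK\theta|W|,$$
and we continue with (5) for $t\ge2$ and with (6). In both cases, $\mathbb E\sum_iw_i=O(RmKJn)$.

Even when (9) fails, $\sum_iu_{ij}\le2\sum_{e\in W}F(e)\le2n\theta|W|$. So the failure event adds only $O(1)$ to this expectation. ∎

## D Analysis of Balanced Importance Factors (Theorem 5.1)

We write $\mathrm e$ for the base of the natural logarithm.

### D.1 Convergence

Put $x_e=b_e^{-C}$. Let $P_t$ be the set of elements other than $e$ that arrive by time $t$. Then
$$\frac{\psi_e}{x_e}=\int_0^\infty\mathrm e^{-tx_e}\,\mathbb EF(e\mid P_t)\,dt+\frac{\delta F(e)}{nx_e}.$$
By submodularity, this is nonincreasing in every coordinate of $x$. Scaling all rates leaves $\psi$ unchanged. So the map $x\mapsto x/\psi$ is monotone and homogeneous of degree one. It is therefore nonexpansive in the metric $\|\ln x-\ln x'\|_\infty$.

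With exact values, (3) reads $x\leftarrow(x/\psi)^{C/(C+1)}$. This is a contraction by the factor $C/(C+1)$. Its fixed point satisfies $\bar b=\psi(\bar b)$. Marginals along any order sum to at most $F(S)$ over $S$, so
$$\delta F(e)/n\le\bar b_e\le2F(e),\qquad\bar b(S)\le2F(S).$$
In particular, the initial distance $\|\ln b-\ln\bar b\|_\infty$ is at most $\ln(n/\delta)$.

Run $T=\lceil(C+1)\ln(\ln(n/\delta)/\delta)\rceil$ iterations. One random order gives an unbiased estimate of $\psi_e$ in $[\delta F(e)/n,\,2F(e)]$. By (2), averaging $O(n\delta^{-3}\log(nT))$ orders makes all estimates accurate within a factor $\mathrm e^{\delta}$, except with probability $n^{-2}$. Each iteration then adds at most $\delta/(C+1)$ to the contracted distance. At the end,
$$\|\ln b-\ln\bar b\|_\infty\le2\delta.\tag{10}$$

### D.2 Level sets of the fixed point

For $\theta>0$, let $L=\{e:\bar b_e\le\theta\}$ and $L^+=\{e:\bar b_e\le\mathrm e^\delta\theta\}$. We claim that for every $A\subseteq E$,
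$$\bar b(L^+\setminus A)\ge\mathrm e^{-\delta}F(L\mid A),\tag{11}$$
$$\bar b(A\setminus L^+)\le F(A)-F(A\cap L)+\frac{\delta F(A)}n\big(1+|A\setminus L^+|\big).\tag{12}$$

A given element outside $L^+$ precedes a given element of $L$ with probability at most $\mathrm e^{-C\delta}=\delta/n^3$. So with probability at least $1-\delta/n\ge\mathrm e^{-\delta}$, the order has a prefix $P$ with $L\subseteq P\subseteq L^+$.

On this event, the marginals of $P\setminus A$ sum to at least $F(P\mid A)\ge F(L\mid A)$. This proves (11). On the same event, the marginals of $A\setminus L^+$ sum to at most $F(A)-F(A\cap L)$. Otherwise they sum to at most $F(A)$. Adding the terms $\delta F(e)/n$ proves (12).

### D.3 Putting everything together

**Part 1.** Take $\delta=1$, $\ell(e)=\lceil\log_2b_e\rceil$ and $w_i=\sum_j2^{-j}f_i(E_j)$. By (10), Lemma 3.1 applies with $\Gamma=4\mathrm e^2$. By (10) and (11) with $A=\emptyset$,
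$$\sum_iw_i=\sum_j2^{-j}F(E_j)\le\mathrm e\sum_j2^{-j}\,\bar b\big(\{e:\bar b_e\le\mathrm e^32^j\}\big)\le2\mathrm e^4n.$$
We always have $b_e\ge F(e)/n$, and hence $\sum_iw_i\le n^2$. So estimation failures add at most one to the expectation.

**Part 2.** Take $\delta=\eta^2/(4\ln n)$ and $s=\lfloor\eta/\delta\rfloor$. Then $\delta\le\eta/4$ and $\mathrm e^{s\eta/2}>n$. For $\lambda>0$, let $A=\{e:b^*_e\le\lambda\}$.

Suppose first that $\bar b_e\le\mathrm e^{-2\eta}\lambda$ for some $e\notin A$. By (1), $F(L\mid A)\ge\lambda|L\setminus A|$. For $\theta\le\mathrm e^{-\eta}\lambda$, (11) then gives
$$|L^+\setminus A|\ge\mathrm e^{\eta/2}|L\setminus A|.$$
Start at $\theta=\mathrm e^{-2\eta}\lambda$ and apply this $s$ times, multiplying $\theta$ by $\mathrm e^\delta$ each time. We obtain more than $n$ elements, a contradiction.

Suppose next that $\bar b_e>\mathrm e^{2\eta}\lambda$ for some $e\in A$. By (1), $F(A)\le n\lambda$ and $F(A)-F(A\cap L)\le\lambda|A\setminus L|$. Whenever $A\setminus L^+\ne\emptyset$, (12) gives $\theta|A\setminus L^+|\le(1+2\delta)\lambda|A\setminus L|$. For $\theta\ge\mathrm e^\eta\lambda$, this implies
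$$|A\setminus L|\ge\mathrm e^{\eta/2}|A\setminus L^+|.$$
Applying it at $\theta=\mathrm e^{2\eta-t\delta}\lambda$ for $t=1,\dots,s$ is again a contradiction.

As $\lambda$ was arbitrary, $|\ln(\bar b_e/b_e^*)|\le2\eta$ for all $e$. Now use (10). ∎

## E Proof of the Lower Bounds

### E.1 Proof of Lemma 6.2

Fix $v$ elements. By Hoeffding's inequality, a random $v/2$-subset meets a fixed one in more than $0.3v$ elements with probability at most $\exp(-v/100)$. Greedy selection therefore gives at least $\exp(v/100)$ such subsets with pairwise intersections at most $0.3v$.

Let $d$ be the largest power of two not exceeding $(40\varepsilon)^{-2}$. Put $\beta=\lfloor v/(200\ln(1/\varepsilon))\rfloor$ and $M=\beta d$. Let $\Sigma\subseteq\{\pm1\}^M$ consist of all concatenations of $\beta$ signed rows of a $d\times d$ Hadamard matrix. Since $|\Sigma|=(2d)^\beta\le\exp(v/100)$, we can assign distinct subsets $C_\sigma$ from our family to the vectors $\sigma\in\Sigma$. Define
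$$h_a(S)=\min\Big\{|S|,\ \frac v2,\ \min_{\sigma:\,\sigma_a=-1}\big(|S\setminus C_\sigma|+0.4v\big)\Big\}.$$
Property 1 is immediate. The function is integer-valued, with marginals in $\{0,1\}$.

For submodularity, note that each term is $|S\setminus C|$ plus a constant, where $C$ is empty, the whole ground set, or some $C_\sigma$. Let $C$ and $C'$ attain the minima for $S$ and $T$. We always have
$$|S\setminus C|+|T\setminus C'|\ge|(S\cup T)\setminus(C\cup C')|+|(S\cap T)\setminus(C\cap C')|.$$
If $C$ and $C'$ are nested, this proves the submodular inequality. Otherwise they are distinct sets $C_\sigma$, and
$$h_a(S)+h_a(T)\ge0.8v+|S\cap T|-0.3v\ge h_a(S\cup T)+h_a(S\cap T).$$

For property 2, observe that $h_a(C_\sigma)=0.45v+0.05v\sigma_a$. Consider a block of $d$ coordinates in which $\omega$ has $z'$ zeros. By orthogonality, some signed row has inner product at least $\sqrt{z'}\ge z'/\sqrt d$ with that block of $\omega-\mathbf 1$. Concatenating these rows gives $\sigma$ with
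$$\langle\omega-\mathbf 1,\sigma\rangle\ge z/\sqrt d\ge40\varepsilon z.$$
Take $C^\pm=C_{\pm\sigma}$. ∎

### E.2 The hard instances

**The case $K_*<48R^2$.** Take $\lfloor n/v\rfloor$ disjoint copies of the gadget with $v=10\lceil20\ln n\rceil$, so that $v/2\le r$. If a sparsifier omits $z$ clients of one copy, then $4\varepsilon vz\le\varepsilon(F(C^+)+F(C^-))\le\varepsilon Mv$. So it keeps at least three quarters of all clients. This is $\Omega(n/(\varepsilon^2\log(1/\varepsilon)))$, which proves the theorem in this case.

**Parameters.** Otherwise, set
$$k=\Big\lfloor\frac{K_*}{48R^2}\Big\rfloor,\quad K=48kR^2,\quad v=4kR\tau,\quad K_1=\Big\lfloor\frac n{2v(R+1)K^{R-1}}\Big\rfloor.$$
We have $K\ge K_*/2$ and $2v(R+1)K^{R-1}\le K^R\tau\le r$. Hence $K_1\ge1$ and $K^{R-1}v/2\le r$. With local steps we also have $K^{R+1}\tau\le n$, so $K_1\ge K$.

Take a tree of depth $R$ whose root has $K_1$ children and whose other internal nodes have $K$ children. It has $\Lambda=K_1K^{R-1}\ge n/(4v(R+1))$ leaves.

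Place each element independently: choose a uniform depth in $\{0,\dots,R\}$, then a uniform node at that depth. A leaf receives at least $2v$ elements in expectation. So every leaf receives at least $v$ elements, except with probability $n\exp(-v/4)$.

**Client functions.** Fix a leaf $g$, and define three families of sets.

- $A_j$ contains the elements placed at the depth-$j$ ancestor of $g$.
- $B_j$ contains the elements placed in the subtree of that ancestor. In particular, $B_0=E$ and $B_R=A_R$.
- $D_j=B_j\setminus(A_j\cup B_{j+1})$, for $j<R$.

A client at $g$ has the function
$$f(S)=\min\Big\{v,\ \ \alpha|S\cap A_0|+\sum_{j=1}^{R-1}\big(|S\cap A_j|+\min\{\tau,|S\cap D_j|\}\big)+h(S\cap A_R)\Big\}.\tag{13}$$
Here $\alpha=1$ with local steps, and $\alpha=v$ for batch protocols. Elements of $D_0$ have no value for this client.

The clients are the triples $(g,a,c)$ with $a\in[M]$ and $c\in[k]$. Such a client is *ordinary* if $h(S)=\min\{\tau,|S|\}$. It is *special* if $h$ is the function $h_a$ of Lemma 6.2 on $A_R$. (If $|A_R|<v$, use the ordinary function in both cases.)

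All these functions are monotone and submodular. For $\alpha=1$ they are truncated direct sums of matroid ranks, and hence matroid ranks. The number of clients is
$$N=\Lambda Mk=\Omega\Big(\frac{nK_*}{R^3\varepsilon^2\log(1/\varepsilon)}\Big),\qquad N\le n^4.$$

Each placement defines $k+1$ instances. In $\mathcal I_c$, exactly the clients with third coordinate $c$ are special. In $\mathcal I_*$, all clients are special.

**Lemma E.1.** *If every leaf has at least $v$ elements, then every $(r,\varepsilon)$-sparsifier of $\mathcal I_c$ contains at least half of its $\Lambda M$ special clients.*

*Proof.* Fix a child of the root. Its subtree has $M'=K^{R-1}M$ special clients. Suppose that $z$ of them have weight zero.

At each leaf of this subtree, apply Lemma 6.2 to the weights of the special clients. Let $S^\pm$ be the union of the resulting sets $C^\pm$. Each of $S^+$ and $S^-$ has exactly $v/2$ elements at every such leaf, so $|S^\pm|\le r$.

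Clients outside the subtree value both sets at zero. For clients inside, the outer truncation in (13) is inactive, and all terms except the special functions $h_a$ agree on $S^+$ and $S^-$. Those common terms total at most $R\tau=v/(4k)$ per client. Thus
$$F(S^\pm)\le kM'\cdot\frac v{4k}+M'\cdot\frac v2\le M'v.$$
It follows that
$$4\varepsilon vz\le\sum_i(\omega_i-1)\big(f_i(S^+)-f_i(S^-)\big)\le2\varepsilon M'v.$$
So $z\le M'/2$. Sum over the children of the root. ∎

### E.3 One level per round

**Lemma E.2.** *Fix the protocol's random coins. With probability at least $1-1/n$ over the placement, the first $R$ rounds are identical on all $k+1$ instances, including every oracle answer.*

*Proof.* Let $\pi_j$ be the placement truncated at depth $j$: each deeper element is recorded only by its depth-$j$ ancestor. For a client at $g$ and $1\le j\le R$, define $f^{(j)}$ by replacing all terms of (13) that concern elements of $B_j$ with $|S\cap B_j|$. This function is determined by $\pi_j$. It does not depend on whether the client is special.

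Consider the *ideal execution*, in which queries in round $j$ are answered by $f^{(j)}$. By induction, the state of all parties before round $j$ is determined by $\pi_{j-1}$.

Call a query $S$ in round $j$ *safe* if $|S\cap B_j|\le\tau$, or if the term of $A_{j-1}$ in (13) is at least $v$. In the first case, all terms concerning $B_j$ are linear on $S$, since $\tau\le0.4v$. In the second case, both $f(S)$ and $f^{(j)}(S)$ equal $v$. So a safe query has $f(S)=f^{(j)}(S)$ in every instance. We bound the probability that a query of the ideal execution is unsafe.

**Case 1: $j\ge2$, or $j=1$ with local steps.** The function $f^{(j)}$ depends on $A_{j-1}$ and $B_j$ only through their union $Y=B_{j-1}\setminus D_{j-1}$. Condition on $\pi_{j-1}$ and on this client's set $D_{j-1}$. This fixes $Y$ and $f^{(j)}$. It therefore fixes all of the client's queries in round $j$, even if they are adaptive.

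Under this conditioning, the elements of $Y$ remain independent. The depth-$(j-1)$ ancestor has at least $K$ children. So the odds that an element lies in $B_j$ rather than $A_{j-1}$ are at most $(R-j+1)/K\le R/K$.

For a query $S$, take the first $\min\{2v,|S\cap Y|\}$ elements of $S\cap Y$. The expected number of them in $B_j$ is at most $2vR/K=\tau/6$. By Chernoff's bound, the number exceeds $\tau$ with probability at most $2^{-\tau}$. If it does not, then either $|S\cap B_j|\le\tau$ or $|S\cap A_{j-1}|\ge2v-\tau\ge v$. Either way, $S$ is safe.

**Case 2: $j=1$ in a batch protocol.** The query is independent of the placement, and $\alpha=v$. It is unsafe only if it has more than $\tau$ elements and misses $A_0$. This has probability at most $\exp(-\tau/(R+1))$.

In both cases the probability is at most $(nQ)^{-200}$. There are at most $NQ\le n^4Q$ queries, so all are safe with probability at least $1-1/n$. On that event, every real execution follows the ideal one through round $R$. ∎

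### E.4 Putting everything together: proof of Theorem 6.1

Use the same coins and the same placement for all instances. With probability at least $5/6$, the event of Lemma E.2 holds and every leaf has at least $v$ elements.

On this event, client $(g,a,c)$ ends round $R$ in the same state in $\mathcal I_c$ and in $\mathcal I_*$. It also has the same function in both instances. Whatever further queries it makes, it chooses the same weight in both.

For each $c$, with probability at least $2/3-1/6=1/2$, this event holds and the protocol succeeds on $\mathcal I_c$. By Lemma E.1, at least $\Lambda M/2$ clients with third coordinate $c$ then participate in $\mathcal I_c$, and hence also in $\mathcal I_*$.

Summing over $c$, the expected number of participants on $\mathcal I_*$ is at least $k\Lambda M/4=N/4$. Some fixed placement attains at least this expectation, which proves the theorem. ∎
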